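# A Short Proof of Universal Consistency for Hyperbolic Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper [1] states that truncated least squares over hyperbolic Transformers is strongly universally consistent. The least-squares minimizer is not unique, and [1] does not say which one is meant. We show that the statement is false for an arbitrary minimizer, and we prove it for a suitably selected one. The function class and the loss are unchanged, and the hypotheses are weaker. The proof uses no covering numbers, no pseudo-dimension and no existing approximation theorem for networks. It treats Euclidean and hyperbolic Transformers together.

## 1 Introduction

A regression estimate is strongly universally consistent if its risk converges almost surely to the Bayes risk for every distribution with square-integrable response [3]. Theorem 1 of [1] asserts this for the truncated empirical risk minimizer over Transformers on the Poincaré ball, with fixed width and arbitrary finite depth. An earlier statement of the same kind appears in [2].

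The argument in [1] combines a packing bound for vector-valued classes, a pseudo-dimension bound, a uniform deviation inequality, the approximation theorem of Yun et al. [4], and an eight-term error decomposition. Two of its steps have gaps. Its capacity bound (Remark 3 and Lemma 10 there) treats the depth as a constant, although the class has unbounded depth. Its approximation step (Lemma 15 there) conjugates a Euclidean network by the exponential map, which does not turn ordinary addition into Möbius addition in dimension at least two. We use none of the lemmas of [1].

**Contributions.**

1. We give an elementary proof of the theorem for a measurable selection of exact minimizers over the whole class. It needs one attention head, no compact support, and only two of the three conditions in [1].
2. The same construction gives an inconsistent selection, so some rule for choosing the minimizer is necessary.
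3. As a by-product, every minimizer is consistent for compactly supported inputs once the depth and the precision of the weights are suitably limited.

The selection is a mathematical construction. We make no claim about the minimizers found by gradient descent, or about the rate in Lemma 16 of [1].

## 2 Related Works

**Least Squares and Interpolation.** The classical theory of truncated least squares is in [3, Chapter 10], and our Lemma 5 is its finite-class case. The work closest to ours is that of Mücke and Steinwart [5]. They obtain good and bad interpolating minimizers for wide ReLU networks by adding narrow spikes to a histogram, and we take this idea from them. We bound the mass of the spikes by the sample compression argument of Littlestone and Warmuth [6].

**Transformers and Universal Approximation.** The scheme of quantizing tokens, encoding their context and then assigning values is due to Yun et al. [4]. Kajitsuka and Sato [7] show that one averaging attention layer can encode the context. Encoding a set by the digits of a sum appears in [8]. Steering points one at a time and composing small residual steps are standard in the control view of residual networks [9, 10]. Linearizing a smooth map by zooming in is used, for example, in [11].

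**Hyperbolic Neural Networks.** The layers are built from the operations of [12, 13]. Networks conjugate to Euclidean ones are shown to be universal in [14]. To handle Möbius residual connections we prove Lemma 7. That lemma and the four-point grid in Lemma 6 are the two steps we have not seen elsewhere.

## 3 The Hyperbolic Set-up

### 3.1 A Motivating Example

Let $X$ be uniform on a cube, and let $Y$ be a nonzero constant $y_0$. The constant function $y_0$ has zero empirical risk. So does a function that equals $y_0$ at the sample points and vanishes outside tiny neighbourhoods of them. The first is optimal, while the second has risk close to $|y_0|^2$. Transformers of unbounded depth can imitate both, so the choice of minimizer matters.

### 3.2 Preliminaries on Tangent Coordinates

Fix $c\ge0$, the token dimension $d\ge1$ and the sequence length $L\ge1$. We identify the ball $\mathbb D_c^d$ with $\mathbb R^d$ through $\log_0^c$. Möbius addition then becomes
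$$u\boxplus v:=\log_0^c\big(\exp_0^c u\oplus_c\exp_0^c v\big),$$
which is $u+v$ when $c=0$. Appendix A lists the properties we need.

Sequences $x=(x_1,\dots,x_L)$ lie in $V=(\mathbb R^d)^L$, of dimension $N=dL$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$.

### 3.3 Attention & Feed-Forward Layers

In these coordinates, a block of [1] consists of the attention layer
$$x\mapsto x\boxplus\sum_{j=1}^hU_f^jU_v^j\,x\;\mathrm{softmax}\big((U_k^jx)^\top U_q^jx\big),$$
with $\boxplus$ applied tokenwise, followed by the tokenwise layer
$$u\mapsto\big(u\boxplus U_2\,\mathrm{ReLU}(U_1u+l_1)\big)\boxplus l_2.$$
There are $h$ heads of size $s$, and $r$ hidden units. Either layer is the identity when its parameters vanish.

The class $\mathcal T=\mathcal T^{h,s,r}_{\mathcal P,\mathcal H}$ consists of the maps $x\mapsto f(x\boxplus E)$, where $E\in V$ and $f$ is any finite composition of blocks. Throughout, $(h,s,r)\ge(1,1,4)$.

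## 4 Theoretical Analysis

Let $(X_i,Y_i)$, $i\ge1$, be independent with law $\rho$ on $V\times V$, where $\mathbb E|Y|^2<\infty$. Let $D$ consist of the first $t$ pairs. Write $\mu$ for the law of $X$, $\|\cdot\|$ for the $L^2(\mu)$ norm, and $f_\rho(x)=\mathbb E[Y\mid X=x]$. The risks used in [1] are
$$\mathcal E(f)=\int|f(x)-y|^2\,d\rho=\mathcal E(f_\rho)+\|f-f_\rho\|^2,\qquad \mathcal E_D(f)=\frac1t\sum_{i=1}^t|f(X_i)-Y_i|^2.$$
Let $\pi_B$ clip each coordinate to $[-B,B]$. This map is 1-Lipschitz.

**Theorem 1.** *There are Borel selections $D\mapsto f_D$ and $D\mapsto f_D^-$ from $\arg\min_{f\in\mathcal T}\mathcal E_D(f)$ with the following properties. For every $\rho$ as above and every positive sequence $B_t$ satisfying*
$$B_t\to\infty,\qquad \frac{B_t^2\log t}{t}\to0,\tag{1}$$
*almost surely:*

*(a) $\mathcal E(\pi_{B_t}f_D)\to\mathcal E(f_\rho)$;*

*(b) if $\mu$ has no atoms, then $\mathcal E(\pi_{B_t}f_D^-)\to\mathcal E(f_\rho)+\|f_\rho\|^2$.*

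The proof is in Appendix B.

**Recovering the conditions of [1].** Truncation at $M_t<1/\sqrt c$ in [1] is clipping at
$$B_t=c^{-1/2}\tanh^{-1}(M_t\sqrt c).$$
Here we follow Appendix B.2 of [1] and the proof of its Lemma 14, since the formula $\max\{w,|u|\}$ in its theorem is a misprint. Its condition (i) says that $B_t\to\infty$. Its condition (ii) says that $B_t^2=o(t^\theta)$, where $\theta<1/(2d)$. Together they imply (1), and condition (iii) is not needed. The case $c=0$, $B_t=M_t$ gives the Euclidean statement, Corollary 17 of [1].

**Interpretation of the two parts.** Part (a) is the theorem of [1] with ties in the $\arg\min$ resolved. Part (b), applied to the example of Section 3.1, shows that ties cannot be resolved arbitrarily.

A statement about all minimizers needs a smaller class. Let $\mathcal T_k$ consist of the networks with at most $k$ blocks and all parameters in $2^{-k}\mathbb Z\cap[-2^k,2^k]$.

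**Proposition 2.** *Suppose that $\mu$ has compact support, $B_t\to\infty$, and $B_t^2=o(t^\theta)$ with $0<\theta<1/2$. Put $k_t=\lceil t^{1/2-\theta}\rceil$. Almost surely, every sequence $f_t$ of minimizers of $\mathcal E_D$ over $\mathcal T_{k_t}$ satisfies $\mathcal E(\pi_{B_t}f_t)\to\mathcal E(f_\rho)$.*

**Remark 3 (Outline of the proof of Theorem 1).** Step 1 obtains a consistent pilot estimate by taking the best of $t$ fixed continuous functions. Step 2 chooses a grid that separates the sample points, and shows that the sample points and the vacant cells together carry almost all the mass. Step 3 shows that a Transformer can take prescribed values on the cells. We then let $f_D$ fit the data exactly and follow the pilot on the vacant cells.

## 5 Conclusion & Future Works

Least squares over hyperbolic Transformers of unbounded depth has a strongly universally consistent solution, and proving this needs no capacity estimate for Transformers. It also has inconsistent solutions. It would be interesting to know whether a natural rule, such as least parameter norm, selects a consistent one.

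# Appendix

## A Facts from Hyperbolic Geometry

For $c>0$, the map $\exp_0^c u=\tanh(\sqrt c|u|)\,u/(\sqrt c|u|)$ is a diffeomorphism from $\mathbb R^d$ onto $\mathbb D_c^d$, and
$$x\oplus_cy=\frac{(1+2c\langle x,y\rangle+c|y|^2)x+(1-c|x|^2)y}{1+2c\langle x,y\rangle+c^2|x|^2|y|^2}.$$

**Lemma 4** ([12])**.** *The operation $\boxplus$ is smooth, and:*

*(i) $u\boxplus v=u+v$ whenever $u$ and $v$ are linearly dependent;*

*(ii) $u\boxplus((-u)\boxplus w)=w$, and $u\mapsto u\boxplus v$ is injective for each $v$;*

*(iii) $\big||u\boxplus v|-|v|\big|\le|u|$.*

Part (i) is the addition formula for $\tanh$. Part (ii) consists of the left and right cancellation laws of a gyrogroup. Part (iii) is the triangle inequality, because $2|(-u)\boxplus v|$ is the hyperbolic distance between $\exp_0^cu$ and $\exp_0^cv$. All three are trivial for $c=0$.

## B Detailed Proof of Theorem 1

Fix a sequence $\phi_1,\phi_2,\dots$ of compactly supported continuous maps $V\to V$ that is dense among such maps in the uniform norm. It is then dense in $L^2(\mu)$ for every $\mu$.

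### B.1 Step 1: Least Squares over Finite Classes

**Lemma 5.** *Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be finite nonempty classes whose union is a dense subset of $L^2(\mu)$. Suppose that $B_t\to\infty$ and $B_t^4\log(t|\mathcal G_t|)=o(t)$. Almost surely, every sequence $f_t$ of minimizers of $\mathcal E_D$ over $\mathcal G_t$ satisfies $\|\pi_{B_t}f_t-f_\rho\|\to0$.*

*Proof.* Write $\pi=\pi_{B_t}$. The loss $\psi_g(x,y)=|\pi g(x)-\pi y|^2$ lies in $[0,4NB_t^2]$. By Hoeffding's inequality, the probability that its empirical and true means differ by more than $\varepsilon$ for some $g\in\mathcal G_t$ is at most
$$2|\mathcal G_t|\exp\big(-t\varepsilon^2/(8N^2B_t^4)\big).$$
This is summable in $t$. By Borel–Cantelli, the largest such difference tends to $0$ almost surely.

Now $\psi_g(x,y)\le|g(x)-y|^2$. So for each of the countably many $g\in\bigcup_t\mathcal G_t$, the strong law of large numbers gives
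$$\int\psi_{f_t}\,d\rho\le\mathcal E_D(f_t)+o(1)\le\mathcal E_D(g)+o(1)\longrightarrow\mathcal E(g).$$
Since $\mathbb E|\pi Y-Y|^2\to0$, the triangle inequality in $L^2(\rho)$ yields $\limsup\mathcal E(\pi f_t)\le\inf_g\mathcal E(g)=\mathcal E(f_\rho)$. □

### B.2 Step 2: A Grid Determined by Four Sample Points

For an integer $R\ge1$, let $K_R=\{x\in V:|x|\le R\}$, and define the positional encoding
$$P_R(x)=(x_\ell\boxplus3\ell Re_1)_{\ell=1}^L.$$
A *grid* is a triple $(R,m,\delta)$, with $m>\sqrt d$ an integer and $0<\delta<1$. Its *cells* are the nonempty sets
$$Q=\{x\in K_R:\ mP_R(x)\in k+[0,1-\delta]^N\},\qquad k\in\mathbb Z^N.$$
We call $z_Q=k/m\in V$ the *corner* of $Q$. The cells are disjoint and finite in number, and their union increases to $K_R$ as $\delta\downarrow0$.

By Lemma 4(ii), $P_R$ is a homeomorphism from the compact set $K_R$ onto its image. So we can fix integers $m_0(t,R)>\sqrt d$ such that each of $\phi_1,\dots,\phi_t$ varies by at most $1/t$ on every cell, whenever $m\ge m_0(t,R)$.

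To a finite nonempty set $S\subset V$ we attach a grid $G_t(S)$ by choosing, in order:

- the least $R$ with $S\subseteq K_R$;
- the least $m\ge m_0(t,R)$ with $1/m<|P_R(x)-P_R(x')|_\infty$ for all distinct $x,x'\in S$;
- the largest $\delta\in\{1/2,1/3,\dots\}$ for which the cells cover $S$.

Each cell contains at most one point of $S$. Moreover, $G_t(S)=G_t(S')$ for a subset $S'$ of at most four points. Indeed, keep a point of largest norm, a pair minimizing $|P_R(x)-P_R(x')|_\infty$ (if $|S|>1$), and a point at which a coordinate of $mP_R(x)$ has the largest fractional part.

Let $S_t=\{X_1,\dots,X_t\}$. Call a cell of $G_t(S_t)$ *vacant* if it misses $S_t$. Let $W_t$ be the set of points of $V$ that lie neither in $S_t$ nor in a vacant cell.

**Lemma 6.** *Almost surely, $\mu(W_t)\le24(\log t)/t$ for all large $t$.*

*Proof.* Put $\varepsilon=12(\log t)/t$, and split $\{1,\dots,t\}$ into two halves whose sizes differ by at most one. Let $I$ be one of the halves, and let $J$ be any nonempty set of at most four indices. Using the grid $G_t(\{X_j:j\in J\})$, let $W_{I,J}$ consist of the points outside $\{X_i:i\in I\}$ that either lie in no cell or share a cell with some $X_i$, $i\in I$.

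This set depends only on the samples indexed by $I\cup J$. At least $t/2-5$ samples are independent of those. Hence the probability that some $W_{I,J}$ has mass above $\varepsilon$ and yet misses $S_t$ is at most
$$2t^4e^{-\varepsilon(t/2-5)}=O(t^{-2}).$$
By Borel–Cantelli, this almost surely happens for only finitely many $t$.

Now take a set $J$ that determines $G_t(S_t)$. The two sets $W_{I,J}$ miss $S_t$, and together they cover $W_t$. Thus $\mu(W_t)\le2\varepsilon$ for all large $t$. □

### B.3 Step 3: Approximation and Interpolation by Transformers

A *move* is a tokenwise map
$$u\mapsto u\boxplus\varphi(\langle a,u\rangle)v,\qquad a,v\in\mathbb R^d,$$
where $\varphi$ is a linear combination of four ReLUs of affine functions. For example, $\varphi$ may be the identity, a tent or a trapezoid. A move is a single block. A *Euclidean move* is the same map with $+$ in place of $\boxplus$.

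Let $\mathcal F$ be the set of finite compositions of moves, and let $\overline{\mathcal F}$ be its closure under locally uniform convergence. Both sets are closed under composition.

**Lemma 7.** *Every Euclidean move lies in $\overline{\mathcal F}$.*

*Proof.* We first show that $\overline{\mathcal F}$ contains all dilations. Let $H(u)$ be the derivative of $v\mapsto u\boxplus v$ at $v=0$. Lemma 4(i) gives $H(u)u=u$. So the composition $T_\tau$ of the $d$ moves $u\mapsto u\boxplus\tau\langle e_i,u\rangle e_i$ satisfies, locally uniformly,
$$T_\tau(u)=u+\tau\sum_i\langle e_i,u\rangle H(u)e_i+O(\tau^2)=(1+\tau)u+O(\tau^2).$$
Fix $\alpha\in\mathbb R$ and iterate $T_{\alpha/n}$ $n$ times on a bounded set. Each step adds an error $O(n^{-2})$, which the later factors $1+\alpha/n$ multiply by at most $e^{|\alpha|}$ in total. By induction, for large $n$ the iterates stay bounded and the total error is $O(1/n)$. Hence $u\mapsto e^\alpha u$ lies in $\overline{\mathcal F}$.

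Now conjugate the move with data $(\varphi,a/\lambda,\lambda v)$ by the dilation with factor $\lambda>0$. This shows that
$$u\mapsto\lambda^{-1}\big(\lambda u\boxplus\lambda\varphi(\langle a,u\rangle)v\big)$$
lies in $\overline{\mathcal F}$. By smoothness and Lemma 4(i), $u\boxplus w=u+w+O(|u|^2+|w|^2)$ near the origin. So this map tends to the Euclidean move as $\lambda\to0$. □

**Lemma 8.** *Let $p_1,\dots,p_n\in\mathbb R^d$ be distinct, let $q_1,\dots,q_n\in\mathbb R^d\setminus\{p_1,\dots,p_n\}$, and let $\varepsilon>0$. There is $\eta>0$ with the following property. Whenever $|p_j'-p_j|\le\eta$ for all $j$, some $F\in\mathcal F$ satisfies, for all $j$,*
$$F(p_j')=q_j,\qquad |F(u)-q_j|\le\varepsilon\quad\text{if }|u-p_j|\le\eta.$$

*Proof.* Choose $a$ orthogonal to none of the vectors $p_j-p_i$ ($i\ne j$) and $p_j-q_i$. Choose trapezoids $\varphi_j$ such that $\varphi_j(\langle a,\cdot\rangle)$ is $1$ near $p_j$, and $0$ near every other $p_i$ and near every $q_i$. Let $F$ be the composition of the moves
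$$u\mapsto u\boxplus\varphi_j(\langle a,u\rangle)v_j,\qquad v_j=(-p_j')\boxplus q_j.$$
By Lemma 4(ii), $p_j'\boxplus v_j=q_j$. By continuity, $u\boxplus v_j\to q_j$ as $(u,p_j')\to(p_j,p_j)$. So for small $\eta$, a point $u$ with $|u-p_j|\le\eta$ is affected only by the $j$th move, and $F(u)=u\boxplus v_j$ is within $\varepsilon$ of $q_j$. □

**Lemma 9.** *Fix a grid and $\varepsilon>0$. For each cell $Q$, choose $x_Q\in Q$ and $y_Q\in V$. Then some $f\in\mathcal T$ satisfies $f(x_Q)=y_Q$ and $\sup_Q|f-y_Q|\le\varepsilon$ for every cell $Q$.*

*Proof.* **Quantization.** For $k\in\mathbb Z$, let $\varphi_k$ be the tent supported on $[k/m,(k+1)/m]$ with $\varphi_k(\xi)=k/m-\xi$ on $[k/m,(k+1-\delta)/m]$. The Euclidean move $u\mapsto u+\varphi_k(\langle e_i,u\rangle)e_i$ collapses the latter interval to $k/m$ in coordinate $i$. Composing finitely many such moves gives a tokenwise map $C_0$ with $C_0(P_R(x))=z_Q$ for all $x\in Q$ and all cells $Q$. By Lemma 7, $C_0\in\overline{\mathcal F}$.

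**Context.** List the distinct tokens of the corners as $w_1,\dots,w_n$. For $x\in K_R$, Lemma 4(iii) puts the norm of $P_R(x)_\ell$ in $[(3\ell-1)R,(3\ell+1)R]$. Tokens in different positions are therefore at distance at least $1>\sqrt d/m$, and cannot be rounded to the same point. So each $w_j$ occurs in only one position.

Take $\kappa$ larger than every $|w_j|$ and every $|y_Q|$. Lemma 8 gives $F_1\in\mathcal F$ with $F_1(w_j)=\kappa3^je_1$. One attention head with $U_k=U_q=0$ and $U_fU_v=Le_1e_1^\top$ computes
$$A(x)_\ell=x_\ell\boxplus\Big(\sum_{i=1}^L\langle e_1,x_i\rangle\Big)e_1.$$
If $z_Q=(w_{j_1},\dots,w_{j_L})$, then Lemma 4(i) gives
$$p_{Q,\ell}:=A(F_1(z_Q))_\ell=\kappa\Big(3^{j_\ell}+\sum_{i=1}^L3^{j_i}\Big)e_1.$$
The integer in parentheses has ternary digit $2$ in place $j_\ell$, digit $1$ in the other places $j_i$, and $0$ elsewhere. Since each $w_j$ determines its position, this integer determines $Q$ and $\ell$. Thus the points $p_{Q,\ell}$ are distinct. By the choice of $\kappa$, none of them is a token of any target $y_{Q'}$.

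**Values.** Take $\eta$ from Lemma 8 for the points $p_{Q,\ell}$, the targets $(y_Q)_\ell$ and the tolerance $\varepsilon/\sqrt L$. Choose $C\in\mathcal F$ so close to $C_0$ that $\Phi=A\circ F_1\circ C\circ P_R$ satisfies $|\Phi(x)_\ell-p_{Q,\ell}|\le\eta$ for all $Q$, all $x\in Q$ and all $\ell$. Lemma 8, with $p'_{Q,\ell}=\Phi(x_Q)_\ell$, now gives $F_2\in\mathcal F$ such that $f=F_2\circ\Phi$ has both required properties. □

### B.4 Completing the Proofs

*Proof of Theorem 1.* **The selection.** Define the pilot $g_t=\pi_{\log t}\phi_k$, where $k$ is the first index in $\{1,\dots,t\}$ minimizing $\mathcal E_D(\phi_k)$. By Lemma 5, $\|g_t-f_\rho\|\to0$ almost surely. For $x\in S_t$, let $\bar Y_t(x)$ be the mean of the $Y_i$ with $i\le t$ and $X_i=x$.

Apply Lemma 9 to $G_t(S_t)$ with $\varepsilon=1/t$. In an occupied cell, let $x_Q$ be its sample point and put $y_Q=\bar Y_t(x_Q)$. In a vacant cell, take any $x_Q$ and put $y_Q=g_t(x_Q)$. Since $g_t$ varies by at most $1/t$ on each cell, we obtain $f_D\in\mathcal T$ with
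$$f_D=\bar Y_t\ \text{ on }S_t,\qquad |f_D-g_t|\le2/t\ \text{ on the vacant cells}.\tag{2}$$
By the first property, $f_D$ minimizes $\mathcal E_D$ among all functions, and hence over $\mathcal T$.

**Measurability.** The sample space splits into countably many Borel pieces on which the grid, the pilot and the cell of each $X_i$ are fixed. On each piece, (2) is a closed condition on the sample and the network parameters jointly. So the samples for which a given compact cube of parameters contains a solution form a Borel set. Enumerate the closed unit lattice cubes of parameters, over all depths, and take the first that contains a solution. Subdivide it dyadically, always keeping the first closed subcube that contains a solution. The limit point solves (2) and is a Borel function of $D$.

**Part (a).** Write $\pi=\pi_{B_t}$. Integrating separately over $S_t$, the vacant cells and $W_t$ gives
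$$\|\pi f_D-\pi f_\rho\|^2\le\sum_{x\in S_t}\mu\{x\}\,|\bar Y_t(x)-f_\rho(x)|^2+\big(\|g_t-f_\rho\|+2/t\big)^2+4NB_t^2\,\mu(W_t).$$
Almost surely the second term tends to $0$. So does the third, by Lemma 6 and (1).

Only atoms of $\mu$ contribute to the first term. The successive labels observed at an atom $x$ form an infinite i.i.d. sequence with mean $f_\rho(x)$, so $\bar Y_t(x)\to f_\rho(x)$ almost surely. The running means of this sequence form a reverse martingale. By Doob's $L^2$ inequality, the supremum $Z_x$ of their squared errors satisfies $\mathbb EZ_x\le4\,\mathbb E[|Y|^2\mid X=x]$. Hence $\sum_x\mu\{x\}Z_x<\infty$ almost surely, and the first term tends to $0$ by dominated convergence.

Finally, $\|\pi f_\rho-f_\rho\|\to0$ because $B_t\to\infty$. This proves (a).

**Part (b).** Define $f_D^-$ in the same way, with $0$ in place of $g_t$. It is again a minimizer. If $\mu$ has no atoms, then $\mu(S_t)=0$, and almost surely
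$$\|\pi f_D^-\|^2\le(2/t)^2+4NB_t^2\,\mu(W_t)\to0.$$
So the excess risk tends to $\|f_\rho\|^2$. □

*Proof of Proposition 2.* We have $\log|\mathcal T_k|=O(k^2)$, so the growth condition of Lemma 5 holds. It remains to approximate each $\phi=\phi_i$ in $L^2(\mu)$ by elements of $\bigcup_k\mathcal T_k$.

Fix $B\ge\sup|\phi|$ and $\varepsilon>0$. Choose a grid such that $\mu(K_R)=1$, $\phi$ varies by at most $\varepsilon$ on each cell, and the cells have total mass at least $1-\varepsilon$. Lemma 9, with $y_Q=\phi(x_Q)$, gives $f\in\mathcal T$ such that
$$\|\pi_Bf-\phi\|^2\le4\varepsilon^2+4NB^2\varepsilon.$$
The map $\pi_B$ is a composition of $d$ Euclidean moves, with $\varphi(\xi)=\mathrm{ReLU}(-\xi-B)-\mathrm{ReLU}(\xi-B)$. By Lemma 7, $\pi_Bf$ is therefore a uniform limit on $K_R$ of networks in $\mathcal T$. By continuity, their parameters can be taken dyadic. □
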